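# Identifiability of dynamical networks with few distinct modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendrickx, Gevers and Bazanella used vertex-disjoint paths to characterize when the transfer functions (modules) of a fully excited network of known topology can be identified from a subset of its nodes. Their guarantee excludes a set of measure zero, so it is silent about networks assembled from a few repeated components. We determine how far it extends to such networks, keeping their model set, in which repetitions are not known in advance. For every large $L$ we construct an acyclic $L$-node topology that satisfies the path condition, yet is unidentifiable for every choice of modules with fewer than $L^{1/3}2^{-4\sqrt{\log L}}$ distinct values. Conversely, every $L$-node topology that satisfies the condition has an identifiable realization with $O(L^{1/3}\log^4L)$ distinct modules. The worst-case exponent is thus exactly $1/3$. For bounded in- and out-degrees, the worst case lies between the orders $\log L$ and $\log^3L$.

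**Keywords:** Network identifiability; generic properties; perfect matchings.

## I. Introduction

Our subject is the exceptional set in the theory of generic network identifiability. Consider a network of linear systems in which the topology is known, all nodes are excited, and only some are measured. Hendrickx, Gevers and Bazanella [1] proved that almost all choices of the modules are identifiable exactly when the out-neighbors of each node have vertex-disjoint paths to the measured nodes.

Engineered networks usually contain many copies of the same component. Such choices have measure zero, so the result of [1] does not cover them. This raises three questions about topologies that satisfy the path condition.

1. Can the exceptional set contain *every* network with few distinct modules, however these are designed and placed?
2. How many distinct modules are always enough for an identifiable network to exist?
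3. Does the answer change when the degrees are bounded?

The closest earlier work is that of van Waarde, Tesi and Camlibel [2]. They point out that equal modules are common and can destroy identifiability, and they characterize the topologies that are identifiable for all nonzero modules. Hansson, Galvão da Mata and Andersen [3] give algebraic tests for local identifiability when equalities between modules are imposed on the model set. Jia et al. [4] study controllability for a given pattern of equal entries, grouping perfect matchings by their colors and signs, as we also do. We know of no earlier bound on the number of distinct modules that identifiability requires. The argument used for field sizes in network coding [5] shows that $L+1$ suffice for $L$ nodes (see Section IV).

Our main contribution is to show that the worst-case number is $L^{1/3+o(1)}$. The lower bound holds for modules of any order and form. It uses Behrend's sphere argument [6], in the way that Alon, Moitra and Sudakov [7] use it to pack induced matchings. The upper bound holds for all topologies that satisfy the path condition, with or without loops. It builds on the isolation of perfect matchings by Mulmuley, Vazirani and Vazirani [8] and by Fenner, Gurjar and Thierauf [9].

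Section II states the problem and Section III gives a first example. Section IV translates identifiability into a question about matchings. Sections V and VI prove the two bounds, which answer questions 1 and 2. Section VII answers question 3, and Section VIII concludes.

## II. Statement of the problem

Let $\mathcal G$ be a directed graph on $V=\{1,\dots,L\}$, without self-loops or parallel edges. As in [1], the network is
$$w=Gw+r+v,\qquad y=Cw,$$
where $r$ is a known excitation, $v$ is noise, and $C$ selects the measured nodes $\mathcal C\subseteq V$. The entry $G_{ji}(z)$ is the *module* on the edge $i\to j$. We write $N_i^+$ for the set of out-neighbors of $i$. Logarithms are to base 2.

**Standing assumptions.**

- The graph is known and weakly connected.
- The matrix $G$ is *admissible*: its entries are proper rational functions, $G_{ji}=0$ unless $i\to j$ is an edge, and $T=(I-G)^{-1}$ is proper and stable.
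- The data determine $CT$ exactly.

The matrix $G$ is *identifiable* if no other admissible matrix gives the same $CT$. In particular, the user is not told which modules are equal. We recall two results.

**Lemma 2.1** (cf. [1, Lemma 5.1]). *An admissible $G$ is identifiable if and only if $T_{\mathcal C,N_i^+}$ has full column rank over the rational functions for every $i$.*

**Proof:** An admissible $G+E$ gives the same $CT$ exactly when $CTE=0$, and column $i$ of $E$ is supported on $N_i^+$. This proves sufficiency. Conversely, a nonzero kernel vector of $T_{\mathcal C,N_i^+}$ can be rescaled to be proper, stable and arbitrarily small. Use it as the only nonzero column of $E$. Then $(I-G-E)^{-1}=(I-TE)^{-1}T$ is proper and stable. ∎

**Theorem 2.1** ([1, Theorem 6.3]). *The network is generically identifiable from $\mathcal C$ if and only if, for every $i$, there are $|N_i^+|$ vertex-disjoint paths from $N_i^+$ to $\mathcal C$. Paths consisting of a single node are allowed.*

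We call this the *path condition*.

**Definition 1.** If $(\mathcal G,\mathcal C)$ satisfies the path condition, let $h(\mathcal G,\mathcal C)$ be the least number of distinct transfer functions on the edges of an admissible identifiable $G$. The zero function may be one of them. Let $H(L)$ be the maximum of $h$ over all such pairs with $L$ nodes.

Every admissible network with fewer than $h$ distinct modules thus lies in the exceptional set of Theorem 2.1. Our main result is the following.

**Theorem 2.2.** *There is a constant $K$ such that, for all sufficiently large $L$,*
$$L^{1/3}\,2^{-4\sqrt{\log L}}\;\le\;H(L)\;\le\;K\,L^{1/3}\log^4L .$$

## III. A motivating example

Repetition can turn a network that needs two sensors into one that needs a constant fraction of its nodes measured. The example tests pairs of nodes, as do the field-size lower bounds of [10].

**Example 1.** Fix integers $q,k\ge1$. Take two sinks $a,b$ and $k$ groups of $2q^2$ middle nodes. Each middle node has edges to $a$ and $b$. For every pair $\{u,u'\}$ within a group, add a source with edges to $u$ and $u'$. Then $L=2+k(2q^4+q^2)$, and the path condition holds for $\mathcal C=\{a,b\}$.

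Suppose now that $G$ has at most $q$ distinct modules, and let $\mathcal C$ be arbitrary. The pair $(G_{au},G_{bu})$ takes at most $q^2$ values. If a group has more than $q^2$ unmeasured nodes, two of them have equal columns in $CT$. Lemma 2.1 then fails at their common source. Identifiability therefore requires
$$|\mathcal C|\ge kq^2\ge\frac{L-2}{3q^2}.$$

With $k=1$, the example gives a lower bound of order $L^{1/4}$ on $h$. Each source tests only one $2\times2$ determinant. In Section V, a single source will test many.

## IV. Basic results

Assume the path condition. For each $i$, fix disjoint paths from $N_i^+$ to $\mathcal C$, and let $\mathcal C_i$ be the set of their end nodes. Jacobi's identity for complementary minors gives
$$\det T_{\mathcal C_i,N_i^+}\cdot\det(I-G)=\pm D_i,\qquad D_i:=\det\,(I-G)_{V\setminus N_i^+,\;V\setminus\mathcal C_i}. \tag{1}$$

**Notations and definitions.**

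- $B$ is the bipartite graph of $I-G$. Each node $j$ has two *vertices*, $j^{\rm row}$ and $j^{\rm col}$, joined by a *unit edge*.
- Each network edge $k\to j$ is identified with the *module edge* $j^{\rm row}k^{\rm col}$ of $B$.
- A subgraph of $B$ *involves* a node if it contains one of its two vertices.
- $B_i$ is the subgraph of $B$ induced by the rows outside $N_i^+$ and the columns outside $\mathcal C_i$.
- A *typing* is a map $\tau$ from the module edges to $\{1,\dots,q\}$.
- $D_i^\tau$ is the polynomial obtained from $D_i$ by putting the indeterminate $x_{\tau(e)}$ on each edge $e$.

The graph $B_i$ has a perfect matching, formed by the edges of the chosen paths and the unit edges of the nodes off these paths. Moreover,
$$D_i^\tau=\sum_\mu\operatorname{sgn}(\mu)\prod_{\text{module edges }e\in\mu}(-x_{\tau(e)}), \tag{2}$$
where $\mu$ ranges over the perfect matchings of $B_i$.

**Lemma 4.1.** *Suppose that no $D_i^\tau$ is the zero polynomial. Let $f_1,\dots,f_q$ be nonzero, proper, stable transfer functions. For almost every $\kappa\in\mathbb R^q$ near $0$, the network with module $\kappa_tf_t$ on all edges of type $t$ is admissible and identifiable. In particular, $h\le q$.*

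**Proof:** For small $\kappa$ we have $\|G\|_\infty<1$, so $G$ is admissible. Choose a real $z_0$ at which every $f_t$ is finite and nonzero. Then $\prod_iD_i^\tau(\kappa_1f_1(z_0),\dots,\kappa_qf_q(z_0))$ is a nonzero polynomial in $\kappa$. Outside its zero set, (1) and Lemma 2.1 give identifiability. ∎

**Comment.** Each $D_i$ is affine in each module. If the modules are fixed one at a time, keeping each $D_i$ nonzero excludes at most one value per step. Thus $L+1$ small static gains suffice. This is the argument of [5].

## V. Topologies that need many distinct modules

**Theorem 5.1.** *For every sufficiently large $L$, there is a pair $(\mathcal G,\mathcal C)$ with $L$ nodes that satisfies the path condition and has*
$$h(\mathcal G,\mathcal C)\ge L^{1/3}2^{-4\sqrt{\log L}} .$$
*The graph is acyclic, and its paths have at most two edges.*

**Proof:** *Part 1: Middle nodes and sinks.* Let $m\ge2$ and $k\ge1$ be integers. Put $X=\{0,\dots,m-1\}^k$ and $s=m^k$. For $x,y\in X$, the integer $\|x+y\|^2$ takes at most $4km^2$ values. Some value $\rho$ is therefore taken by
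$$n_0\ge\frac{s^2}{4km^2} \tag{3}$$
ordered pairs. Create middle nodes $u_x$ and sinks $a_y$ for $x,y\in X$, with an edge $u_x\to a_y$ exactly when $\|x+y\|^2=\rho$. Discard the middle nodes that have no edge. Let $\mathcal C$ be the set of sinks.

A *square* is a quadruple $(x,x',y,y')$, with $x\ne x'$ and $y\ne y'$, such that both $u_x$ and $u_{x'}$ have edges to both $a_y$ and $a_{y'}$. Its *shape* is $(x'-x,\,y-x,\,y'-x)$. There are at most $(2m)^{3k}$ shapes.

Let $S$ and $S'$ be distinct squares of the same shape. Then $S'$ is obtained by adding one vector $d\ne0$ to all four entries of $S$. For $\xi\in\{x,x'\}$ and $\eta\in\{y,y'\}$, both $\xi+\eta$ and $\xi+\eta+2d$ have squared norm $\rho$. The parallelogram law gives
$$\|\xi+(\eta+d)\|^2=\rho-\|d\|^2<\rho .$$
Hence *no edge leads from a middle node of $S$ to a sink of $S'$*. It follows also that $S$ and $S'$ have no common node.

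*Part 2: Sources.* For each shape that occurs, add a source. Its out-neighbors are the middle nodes of all squares of that shape, together with all sinks that lie in no such square. Add one more source, with edges to all sinks, to make the graph weakly connected. The number of nodes is at most
$$2s+(2m)^{3k}+1\le2(2m)^{3k}.$$
It can be increased at will by adding sources with a single edge to a sink.

The path condition holds. At the source of a shape, use $u_x\to a_y$ and $u_{x'}\to a_{y'}$ in each square, and trivial paths at the remaining sinks. The out-neighbors of every other node are all measured.

*Part 3: Counting the modules.* Let $G$ be identifiable, with $q$ distinct modules. If $i$ is the source of a shape, then $T_{\mathcal C,N_i^+}$ is a square matrix whose columns at sinks are unit vectors. By Part 1, its determinant is, up to sign, the product of
$$\det\begin{pmatrix}G_{a_yu_x}&G_{a_yu_{x'}}\\ G_{a_{y'}u_x}&G_{a_{y'}u_{x'}}\end{pmatrix}$$
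over the squares of that shape. By Lemma 2.1, all these factors are nonzero. Consequently, any two middle nodes send equal modules to at most one common sink.

Let $n_{y,t}$ count the edges from middle nodes to $a_y$ that carry the $t$-th module. We have shown that $\sum n_{y,t}(n_{y,t}-1)\le s(s-1)$. Also $\sum n_{y,t}=n_0\le s^2$. By the Cauchy–Schwarz inequality,
$$\frac{n_0^2}{sq}\le\sum_{y,t}n_{y,t}^2\le2s^2 .$$
With (3), this gives
$$q\ge\frac{s}{32k^2m^4}. \tag{4}$$

*Part 4: Parameters.* Put $N=(L/2)^{1/3}$, $k=\lceil\sqrt{\log N}\rceil$ and $m=\lfloor N^{1/k}/2\rfloor$. Then $2(2m)^{3k}\le L$. For large $L$ we have $2\le N^{1/k}/4\le m\le2^k$, and so $s\ge N4^{-k}$. Thus (4) gives $q\ge N2^{-6k}/(32k^2)$. Since $6k\le2\sqrt3\sqrt{\log L}+6$ and $2\sqrt3<4$, the bound follows. ∎

Informally, the graph has about $s^4$ squares, which force about $s$ distinct modules. The sphere lets one source test about $s$ squares without interference, so about $s^3$ nodes suffice.

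## VI. Realizations with few distinct modules

**Theorem 6.1.** *There is a constant $K$ such that the following holds for all sufficiently large $L$. Every $L$-node pair $(\mathcal G,\mathcal C)$ that satisfies the path condition has a typing $\tau$, with at most $KL^{1/3}\log^4L$ types, for which no $D_i^\tau$ is the zero polynomial.*

By Lemma 4.1, this is the upper bound of Theorem 2.2. We build the type of an edge from three successive labels. Each label narrows down a family of matchings in (2), until those that remain cannot cancel.

Throughout, $L$ is sufficiently large and
$$\lambda=\lceil\log L\rceil,\qquad R=4\lambda,\qquad\gamma=80\lambda R .$$

### A. Weights and cycles

A *weight* is a real function on the edges of $B$ that vanishes on unit edges. To *filter* a family of matchings by a weight is to keep those of least total weight. Every cycle of $B$ splits into two *halves*, each consisting of alternate edges.

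**Lemma 6.1** ([9, Lemma 3.2 and Corollary 3.3]). *In a bipartite graph, let $F$ be the union of the perfect matchings of least weight. Then the two halves of every cycle of $F$ have equal weight, and every perfect matching of $F$ has least weight.*

The second assertion lets us iterate the first. If the perfect matchings of $B_i$ are filtered by several weights in succession, then every cycle in the union of the survivors has halves of equal weight, for each weight used.

**Lemma 6.2** (Local lemma). *Consider finitely many events, each event $A$ depending on $s_A\ge1$ members of a family of independent random variables. Define the* load *of a variable as the sum of $2^{s_A}\Pr(A)$ over the events that depend on it. If every load is at most $1/2$, then with positive probability no event occurs.*

**Proof:** Put $p_A=2^{s_A}\Pr(A)$. The product of $1-p_{A'}$ over the events $A'$ that depend on a given variable is at least $1/2$. The product over those that share a variable with $A$ is therefore at least $2^{-s_A}$. This is the hypothesis of the general local lemma [11, Lemma 5.1.1]. ∎

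A cycle of $B$ has *order* $j$ if each half contains exactly $j$ module edges. A *diamond* is a 6-cycle formed by four module edges $a\to x\to c$ and $a\to y\to c$ and the unit edges of $x$ and $y$. We allow $a=c$.

**Lemma 6.3.** *A cycle of order $j$ has $j\ge2$. If $j=2$, it is a diamond or a 4-cycle of module edges. In a subgraph of $B$ of maximum degree at most $\delta$, a module edge lies on at most $(2\delta)^{2j}$ cycles of order $j$, on at most $\delta^2$ 4-cycles, and on at most $2\delta^2$ diamonds.*

**Proof:** A cycle of order $j$ without unit edges has length $2j\ge4$. Otherwise each half has the same number $u\ge1$ of unit edges. Unit edges are disjoint, so the $2u$ runs of module edges between them are nonempty. At least two runs have even length, because both halves contain unit edges. Hence $2j\ge2u+2$. So $j\ge2$, and $j=2$ forces $u=1$ and two runs of length two, which is a diamond.

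A cycle is determined by its module edges. To traverse it from a given one, we repeatedly decide whether to follow a unit edge and then choose the next module edge. This gives the first count. A 4-cycle is determined by one further edge at each end of the given edge. In a diamond, the given edge comes first or second on its two-edge path, and two further choices of an edge determine the four nodes. ∎

### B. Reducing the degrees

The first label uses random geometric shifts, an idea from graph decomposition [12], [13].

**Lemma 6.4.** *There are labels $X_e\in\{0,\dots,3\lambda-1\}$ on the module edges with the following property. For each $i$, the union $F_i^1$ of the perfect matchings of $B_i$ that survive filtering by $-X$ has maximum degree at most $4\lambda$.*

**Proof:** Choose the $X_e$ independently, with $\Pr(X_e=t)=2^{-t-1}$ for $t\ge0$. Fix $i$ and a vertex of $B_i$, and condition on the labels of all edges not at that vertex.

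Consider the module edges $e$ at the vertex that lie in some perfect matching of $B_i$. Let $c_e$ be the largest total label of the other edges in such a matching. It is fixed by the conditioning. An edge can belong to $F_i^1$ only if it maximizes $X_e+c_e$ among the edges considered. Let $Z$ be the number of maximizers.

Given an outcome and a nonempty set $S$ of its maximizers, add 1 to $X_e$ for every $e\in S$. The new outcome has exactly $S$ as its set of maximizers, so it determines both $S$ and the old outcome. Its probability is $2^{-|S|}$ times that of the old outcome. Summing over outcomes and sets $S$ gives
$$\mathbb E\big[(3/2)^Z-1\big]\le1 .$$
Hence $\Pr(Z\ge4\lambda)\le2(2/3)^{4\lambda}\le2\cdot5^{-\lambda}$.

There are at most $2L^2$ choices of $i$ and the vertex. Also, $\Pr(\max_eX_e\ge3\lambda)\le L^28^{-\lambda}$. The total failure probability tends to zero. Adding the unit edge at each vertex gives the degree bound. ∎

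### C. Removing the short cycles

**Lemma 6.5.** *The module edges can be colored with $O(\lambda^2L^{1/3})$ colors so that the following holds for each $i$. Filter the survivors of Lemma 6.4 by the indicator of each color in turn, and let $F_i^2$ be the union of the remaining matchings. Then:*

- *(P1) every cycle of $F_i^2$ of length at most $\gamma$ is a diamond;*
- *(P2) distinct diamonds of $F_i^2$ involve no common node.*

**Proof:** Put $\delta=4\lambda$ and $Q=\lceil100\,\delta^2L^{1/3}\rceil$. Call a module edge *heavy* if it belongs to more than $L^{2/3}$ of the graphs $F_i^1$, and *light* otherwise. The degrees of a vertex in these graphs add up to at most $\delta L$. So each vertex meets at most $\delta L^{1/3}$ heavy edges.

Give each edge an independent uniform color from a palette of $Q$ colors, using disjoint palettes for heavy and light edges. A cycle is *balanced* if each color occurs equally often in its two halves. A balanced cycle has an order. A cycle of order $j$ is balanced with probability at most $j!/Q^j$, since the colors of one half must be a rearrangement of those of the other.

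We forbid four kinds of events, and bound their contributions to the load of an edge by means of Lemma 6.3.

(a) *Two heavy edges with a common vertex have the same color.* The contribution is at most $2\delta L^{1/3}\cdot4/Q\le0.02$.

(b) *A 4-cycle of light module edges in some $F_i^1$ is balanced.* A light edge lies on at most $L^{2/3}\delta^2$ such cycles. The contribution is at most $L^{2/3}\delta^2\cdot16\cdot2/Q^2\le0.01$.

(c) *A cycle of order $j$ in some $F_i^1$, with $3\le j\le\gamma$, is balanced.* The contribution is at most
$$\sum_{j=3}^{\gamma}L\,(2\delta)^{2j}\,4^j\frac{j!}{Q^j}\le\sum_{j=3}^{\gamma}L\left(\frac{0.16\,j}{L^{1/3}}\right)^j\le0.48^3+\gamma^5L^{-1/3}\le0.2 .$$

(d) *Two distinct diamonds of the same $F_i^1$ that involve a common node are both balanced.* The second diamond has a module edge outside the first. Given all other colors, at most one color on that edge balances it. So the probability is at most $2/Q^3$.

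In $F_i^1$, a node is involved in at most $2\delta\cdot2\delta^2$ diamonds, and a diamond involves at most four nodes. An edge therefore lies in at most $L\cdot2\delta^2\cdot16\delta^3$ such pairs in total. The contribution is at most $32L\delta^5\cdot2^8\cdot2/Q^3\le0.02$.

By Lemma 6.2, some coloring avoids all these events. By Lemma 6.1, every cycle of $F_i^2$ is balanced. By (c), one of length at most $\gamma$ has order 2.

A balanced 4-cycle splits into two pairs of adjacent edges, each pair having one color. By (a), both pairs are light, which (b) excludes. This proves (P1), and (d) gives (P2). ∎

The exponent $1/3$ appears in all of (a), (b) and (c). In (c), an edge may lie on cycles of order 3 in each of the $L$ graphs, and each such cycle is balanced with probability $O(Q^{-3})$.

### D. Removing the long cycles

**Lemma 6.6.** *For each $i$, let $\mathcal M_i$ be a nonempty family of perfect matchings of $B_i$ whose union $F_i$ satisfies (P1) and (P2). One can give each module edge a class in $\{1,\dots,R\}$ and a bit so that the following holds. Let $\omega_r$ equal the bit on edges of class $r$, and zero elsewhere. After filtering $\mathcal M_i$ by $\omega_1,\dots,\omega_R$, the symmetric difference of any two survivors is a disjoint union of diamonds.*

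**Proof:** Call a module edge of $F_i$ *free* if it lies on no diamond of $F_i$.

*Part 1: The classes.* Ten consecutive edges of a path in $F_i$ include at least five module edges, and successive module edges involve a common node. If none of them were free, (P2) would put all five on one diamond, which is impossible. Thus a path with $\gamma/2$ edges has at least $\gamma/20=4\lambda R$ free edges.

Take two such paths with the same ends. Their symmetric difference is an edge-disjoint union of cycles of length at most $\gamma$, hence of diamonds. The two paths therefore have the same free edges. Over all $i$, at most $L(2L)^2$ sets of free edges arise from these paths.

Assign the classes independently and uniformly. A given set misses a given class with probability at most $e^{-4\lambda}\le L^{-4}$. Since $4L^3R\cdot L^{-4}<1$, we can fix the classes so that no set misses any class. A cycle other than a diamond is longer than $\gamma$, so it contains such a path. We obtain:

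$(*)$ *Every cycle of $F_i$ other than a diamond contains a free edge of every class.*

*Part 2: The bits.* Choose the bits independently and uniformly, and fix $i$. Let $W_r$ be the span of the differences of incidence vectors of the matchings that survive $\omega_1,\dots,\omega_r$. Let $U_r$ be the projection of $W_r$ onto the coordinates of the free edges. Then $U_r\subseteq U_{r-1}$ and $\dim U_0\le L^2$.

A vector of $W_{r-1}$ sums to zero at every vertex. Its support has no bridge: summing over the row vertices on one side of a bridge, and subtracting the sum over the column vertices on that side, would show that the bridge has value zero. If the vector is nonzero on a free edge, its support thus contains a cycle through that edge. This cycle is not a diamond, so by $(*)$ it contains a free edge of class $r$.

It follows that the free coordinates of class $r$ determine the vectors of $U_{r-1}$. Choose a set $J$ of $\dim U_{r-1}$ such coordinates that still determines them. This choice depends only on the bits of earlier classes.

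We now use the threshold argument of [8]. Let $e\in J$, and fix all bits except that of $e$. Among the current survivors, the least $\omega_r$-weight of those containing $e$ ties with that of those avoiding $e$ for at most one value of this bit. Without a tie, coordinate $e$ vanishes on $U_r$. Since $\dim U_r$ is at most the number of coordinates in $J$ that do not vanish on $U_r$,
$$\mathbb E\dim U_r\le\tfrac12\,\mathbb E\dim U_{r-1}.$$

The expected sum of $\dim U_R$ over all $i$ is at most $L^32^{-R}<1$. For some choice of the bits, all these dimensions are zero. Any two survivors then agree on the free edges. Their symmetric difference consists of disjoint cycles without free edges, and these are diamonds by $(*)$. ∎

### E. Proof of Theorem 6.1

Apply Lemmas 6.4, 6.5 and 6.6 in this order. Let the type of an edge consist of its label $X_e$, its color, its class and its bit. The number of types is at most
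$$3\lambda\cdot2Q\cdot2R=O(L^{1/3}\log^4L).$$

Fix $i$ and a matching $\mu$ that survives all the filters. Let $\mu'$ be any perfect matching of $B_i$ with the same monomial in (2). Every weight used depends only on the types, so $\mu'$ also survives. By Lemma 6.6, it differs from $\mu$ along disjoint diamonds.

Switching a matching along a 6-cycle composes its permutation with a cyclic permutation of three elements, which is even. Hence $\operatorname{sgn}(\mu')=\operatorname{sgn}(\mu)$. The two matchings also have the same number of module edges. All terms of (2) with this monomial thus have the same sign, and $D_i^\tau\ne0$. ∎

Theorem 2.2 now follows from Theorem 5.1, Theorem 6.1 and Lemma 4.1.

**Comment.** Theorem 6.1 provides a suitable placement of the types. It does not say that every network with that many distinct modules is identifiable.

## VII. Networks of bounded degree

The construction of Section V has nodes of large degree. This is unavoidable for a polynomial lower bound, although no constant number of modules suffices even for degree two.

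**Theorem 7.1.**

1) *If the path condition holds and all in- and out-degrees are at most $\Delta$, then $h=O(\Delta^2\log^3L)$.*

2) *For infinitely many $L$, there is an acyclic network with two measured nodes and all in- and out-degrees at most 2 that satisfies the path condition and has $h>(\log L-2)/20$.*

**Proof:** 1) We may assume that $L$ is large. The graph $B$ has maximum degree at most $\delta=\Delta+1$, so Lemma 6.4 is not needed. Color the module edges uniformly with $Q=64\delta^2\gamma$ colors, and forbid every balanced cycle of $B$ of order at most $\gamma$. By Lemma 6.3, each load is at most
$$\sum_{j=2}^{\gamma}(16\delta^2j/Q)^j\le\sum_{j\ge2}4^{-j}<\tfrac12 .$$
Fix a coloring given by Lemma 6.2, and filter the perfect matchings of each $B_i$ by the colors. The union of the survivors has no cycle of length at most $\gamma$, so (P1) and (P2) hold. Lemma 6.6 and the argument of Section VI-E then apply, with $2RQ=O(\Delta^2\log^3L)$ types.

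2) Let $k\ge2$ and $N=2^k$. Take two complete binary trees of depth $k$, directed toward their roots $a$ and $b$, that share their $N$ leaves and nothing else. Let $\mathcal C=\{a,b\}$.

Make each shared leaf $u$ the root of a further binary tree, directed toward $u$, with one leaf $\ell_{uu'}$ for each shared leaf $u'\ne u$. For each pair $\{u,u'\}$, add a source with edges to $\ell_{uu'}$ and $\ell_{u'u}$. Then $L\le3N^2$.

The path condition holds. At a source, route one path through $u$ to $a$ and the other through $u'$ to $b$. At a shared leaf, use the two trees. Every other unmeasured node has one out-neighbor, which reaches $\mathcal C$.

Suppose that there are $q\le k/10$ distinct modules. Each of $T_{au}$ and $T_{bu}$ is a product of $k$ modules, so the number of values it can take is at most
$$\binom{k+q}{q}\le11^q\,(11/10)^k<2^{k/2}.$$
Some two shared leaves $u,u'$ therefore have equal columns in $CT$. The columns of $\ell_{uu'}$ and $\ell_{u'u}$ are multiples of this common column, and Lemma 2.1 fails at their source. Hence $h>k/10\ge(\log L-2)/20$. ∎

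## VIII. Conclusions

We have measured how much variety among the modules the path condition of [1] relies on. Its exceptional set can contain every network with fewer than $L^{1/3-o(1)}$ distinct modules. It never contains all networks with $L^{1/3+o(1)}$ of them. For bounded degrees, a polylogarithmic number suffices, and a logarithmic number can be necessary.

Our bounds leave a factor $2^{O(\sqrt{\log L})}$ undetermined in general, and a factor $O(\log^2L)$ for bounded degrees. A separate question is how the answer changes when the user knows which modules are equal, as in the setting of [3].
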